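# Limits of Causal Path Analysis in Sparse Gaussian Gene Networks with a Known Causal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once perturbation experiments have ordered the genes, the edges of a sparse regulatory network on $p$ variables can be estimated from about $\log p$ subjects. Park and Li (2026) extend this guarantee to total effects on an outcome when directed paths are few and short. We determine what is possible without that restriction. We consider linear Gaussian networks with a known order, a fixed bound $s\ge2$ on the number of parents, and conditioning bounded by a sufficiently large constant. With $N$ subjects, and up to logarithmic factors, the minimax squared Euclidean risk for the vector of total effects is $\min\{1,\sqrt p/N\}$. The minimax $\ell_1$ risk for the gene-by-gene profile of mediated effects is likewise $\min\{1,\sqrt{p/N}\}$. The lower bounds hold with or without confounding and measurement error. They rest on a well-conditioned network with two parents per node whose total effects are spread over a constant fraction of the genes. The upper bounds assume no hidden confounding and allow Gaussian measurement error of variance at most $p^{-1/2}$. We also find the rate for directly observed networks whose coefficient matrix has spectral norm at most $\rho<1$. It has a phase transition at $s\rho^4=1$.

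*Keywords: Expander graphs, Mediation, Minimax lower bounds, Structural equation models, Total causal effects.*

## 1 Introduction

A gene can influence a clinical phenotype without acting on it directly. Its influence may pass through many intermediate genes, each with only a few regulators. Park and Li (2026) study such effects by taking an ancestral ordering from Perturb-seq, fitting sparse structural equations to population-scale single-cell data, and summing products of fitted coefficients along paths. After correcting for confounding and measurement error, they estimate each equation with error of order $\sqrt{\log p/N}$ when the in-degree is bounded.

The step from equations to effects is more delicate. Their Corollary 2 bounds the error of a total effect by the edge error times a factor that grows with the number and length of the paths, and they assume that both stay bounded. They also assume that the matrix of total effects has bounded spectral norm. One might expect this second condition, together with sparsity, to make the first unnecessary. Inverses of well-conditioned band matrices, for example, decay exponentially (Demko, Moss and Smith, 1984).

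In this paper, we show that the answer depends on the target. Each total effect can be estimated at the edge rate whatever the number of paths, although summing the fitted paths can fail. Two other quantities reported by Park and Li require polynomially many subjects in the worst case. The Euclidean error of the vector of total effects, used in their simulations, requires about $\sqrt p$ subjects. The profile of effects mediated by each gene, displayed in their leukemia analysis, requires about $p$ subjects under $\ell_1$ loss.

Several lines of research bear on these questions. Sparse directed networks can be recovered with logarithmic sample sizes when their edges are strong enough (Shojaie and Michailidis, 2010; Gao, Tai and Aragam, 2022; Daskalakis, Kandiros and Yao, 2025). Covariate adjustment gives coordinatewise guarantees for total and mediated effects (Maathuis, Kalisch and Bühlmann, 2009; Chakrabortty, Nandy and Li, 2018). Guo and Perković (2022) and Zhao (2026) study optimal inference on total effects in fixed dimension, and Lahiry, Mukherjee and Sur (2026) treat scalar mediation effects with dense equations. For the whole vector of total effects, adding coordinatewise bounds gives squared error $p\log p/N$, while a single sparse regression gives a lower bound of $\log p/N$. We know of no earlier result that closes this gap. The scale $\sqrt p/N$ is familiar from signal detection and functional estimation in sequence models (Baraud, 2002; Collier, Comminges and Tsybakov, 2017), and our arguments draw on that theory.

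We make three contributions for linear Gaussian networks with a known order and a fixed in-degree bound $s\ge2$. First, we construct uniformly well-conditioned networks whose total effects have no sparse approximation. Second, for a large enough conditioning bound, we prove minimax lower bounds for both targets. We match them up to logarithms when there is no hidden confounding and measurement error is small. Third, for directly observed contractive networks, we determine exactly how much contraction removes the polynomial dependence on $p$.

Section 2 defines the model and targets, and Section 3 gives the construction. Sections 4 and 5 contain the lower and upper bounds. Section 6 treats contractive networks, and Section 7 discusses limitations. All proofs follow in the Supplementary Materials.

### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Column $k$ and row $j$ of $M$ are $M_k$ and $M_{j\cdot}$. A subscript $<k$ restricts indices to $\{1,\dots,k-1\}$. For positive definite $M$, $\operatorname{chol}(M)$ is the upper triangular $R$ with positive diagonal and $R^\top R=M$. A root is a node without parents.

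Throughout, $N,p\ge2$. The positive constants $c,C,C_0,C_1,C_2$ depend only on the class parameters $s,K,\rho$ defined below. "With high probability" means with probability at least $1-C(Np)^{-2}$.

If $M$ has at most $m$ nonzero entries per column, Cauchy–Schwarz applied to each row gives
$$
\|M\|^2\le m\max_j\|M_{j\cdot}\|^2. \tag{1}
$$

## 2 Problem formulation

### 2.1 Network model and causal estimands

Let $x_1,\dots,x_{p-1}$ be subject-level expression states, listed in a known causal order, and let $x_p=y$ be the outcome. Assume
$$
x=B^\top x+\varepsilon,\qquad \varepsilon\sim\mathsf N(0,D),
$$
where $B$ is strictly upper triangular and $D$ is diagonal with entries in $[1/2,2]$. Put
$$
A=I-B,\qquad T=A^{-1},\qquad \Sigma=\operatorname{Cov}(x)=T^\top DT.
$$
For $j<k$, the entry $T_{jk}$ is the total effect of $j$ on $k$.

**Definition 1 (Targets).** The vector of total effects is $\tau=Te_p$. The mediation profile of gene 1 is $\mu=(T_{1k}T_{kp})_{1<k<p}$.

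Shifting the structural equations by a vector $v$ changes the mean outcome by $v^\top\tau$. Thus $\|\hat\tau-\tau\|$ is the largest error in predicting the response to a unit shift. It is the loss in Figure 2f of Park and Li. The entry $\mu_k$ sums the path-specific effects of gene 1 that pass through gene $k$, as in their Figure 3c.

**Definition 2 (Network classes).** The class $\mathcal N(s,K)$ consists of the networks with at most $s$ parents per node and $\|A\|\vee\|T\|\le K$. For $0<\rho<1$, the contractive class $\mathcal C(s,\rho)$ consists of those with at most $s$ parents per node and $\|B\|\le\rho$.

Neither class restricts out-degrees, path lengths or the smallest nonzero edge weight. On $\mathcal N(s,K)$ the eigenvalues of $\Sigma$ lie in $[1/(2K^2),2K^2]$. Also $\mathcal C(s,\rho)\subset\mathcal N(s,1/(1-\rho))$.

### 2.2 Replicated measurements and minimax risks

For $N$ independent subjects we observe
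$$
x_i'=x_i+e_i',\qquad x_i''=x_i+e_i''.
$$
The error coordinates are centered Gaussian variables, independent of each other and of the states. Their variances are unknown and at most $\eta^2\le1$. The two copies represent averages over two halves of a subject's cells, in the absence of hidden factors. When $\eta=0$ the states are observed directly.

For a class $\mathcal P$, define
$$
\mathcal R_\tau(\mathcal P,\eta)=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|^2,
\qquad
\mathcal R_\mu(\mathcal P,\eta)=\inf_{\hat\mu}\sup\mathbb E\|\hat\mu-\mu\|_1.
$$
The suprema run over $\mathcal P$ and the permitted error variances.

## 3 Sparse networks with diffuse total effects

### 3.1 The construction

**Theorem 1 (Diffuse total effects).** There is an absolute constant $K_1$ with the following property. For every $d=4^L$ with $L\ge1$, some network in $\mathcal N(2,K_1)$ has $D=I$, at most $771d$ nodes, and $d$ roots whose total effects on the outcome all equal $d^{-1/2}$.

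These roots together contribute variance one to the outcome, and no small subset accounts for much of it. A binary tree with weights $2^{-1/2}$ has the same property, but it is not uniformly well conditioned. Each level adds noise, and the outcome has variance of order $\log d$.

We remove this accumulation with the feedforward correction that Black (1928) invented for amplifiers. The input passes through one device, and the error of that device passes through a second to cancel it. If the devices have gains $g_1,g_2$, the combination has gain $g_1+g_2-g_1g_2$. At $g_1=g_2=1$ the output is insensitive to the first device, and the second receives no signal. We can therefore halve the input of the first and the output of the second, compensating at their other ends. Under recursion, signals and sensitivities then both decay geometrically.

Expander graphs spread the signal over many nodes while damping the other directions, much as in reliable computation with noisy gates (Pippenger, 1985). The similarity theorem for nest algebras (Larson, 1985) suggested that such an example might exist, but the proof does not use it.

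### 3.2 Consequences for summing fitted paths

Suppose a symmetric moment estimate satisfies
$$
\|\hat\Sigma-\Sigma\|_{\max}\le\delta. \tag{2}
$$
Let $S_k$ be a positive semidefinite matrix nearest to $\hat\Sigma_{<k,<k}$ in the maximum norm. Define
$$
\check B_k\in\arg\min_{b\in\mathbb R^{k-1}}
\Big\{\tfrac12b^\top S_kb-b^\top\hat\Sigma_{<k,k}+\lambda_k\|b\|_1\Big\}, \tag{3}
$$
and pad with zeros. This is the CoCoLasso of Datta and Zou (2017). Park and Li apply it to their corrected moments, and summing the fitted paths gives $(I-\check B)^{-1}e_p$.

An alternative uses the identity $A^\top\Sigma=DT$, which underlies parent adjustment. Let $\hat B$ keep the $s$ entries of largest magnitude in each column of $\check B$, and set
$$
\hat A=I-\hat B,\qquad
\hat D=\operatorname{diag}(\hat A^\top\hat\Sigma),\qquad
\hat T=\hat D^{-1}\hat A^\top\hat\Sigma. \tag{4}
$$

From now on $K_0=3K_1$, and $p_0$ is a sufficiently large absolute constant.

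**Proposition 1 (Individual total effects).** Let $0<\delta\le c$, and let $C_0$ be sufficiently large.

(i) On $\mathcal N(s,K)$, condition (2) and the choice $\lambda_k=C_0\delta$ imply $\|\hat T-T\|_{\max}\vee\|\hat D-D\|\le C\delta$.

(ii) For every $p\ge p_0$, some network in $\mathcal N(2,K_0)$ has $\tau_1\ge c(1\wedge\delta\sqrt p)$, yet $\{(I-\check B)^{-1}\}_{1p}=0$ whenever (2) holds and all $\lambda_k\ge C_0\delta$.

Part (i) is a routine form of the adjustment argument of Maathuis, Kalisch and Bühlmann (2009). Part (ii) shows that summing paths has no comparable guarantee. When $\delta\asymp\sqrt{\log p/N}$ and $p\ge N$, it returns zero for an effect of constant size, although every equation is estimated accurately.

## 4 Minimax lower bounds

**Theorem 2 (Lower bounds).** Let $s\ge2$, $K\ge K_0$ and $p\ge p_0$. For an absolute constant $c>0$ and every $\eta\in[0,1]$,
$$
\mathcal R_\tau(\mathcal N(s,K),\eta)\ge c\Big(1\wedge\frac{\sqrt p}{N}\Big),
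\qquad
\mathcal R_\mu(\mathcal N(s,K),\eta)\ge c\Big(1\wedge\sqrt{\frac pN}\Big).
$$
Both bounds remain valid if the true ancestor set of every node is revealed.

For the first bound we place about $\sqrt d$ regulators upstream of the $d$ roots of Theorem 1. Each acts weakly, with a common sign, on about $\sqrt d$ roots. Its edges add up to a substantial total effect, but its sign is hard to learn because its targets are unknown.

**Corollary 1 (The multiscale model).** Let $N\to\infty$ with $p\ge N$ and $\log p=o(N)$. Both lower bounds hold over a subfamily of the model of Park and Li with in-degree at most two and known ancestor sets. This subfamily satisfies their Assumptions 1–5, with the random rank and signal conditions holding with probability tending to one. In particular, if $p\ge N^2$, no estimator of the vector of total effects is uniformly consistent in Euclidean norm under those assumptions.

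Their edge estimates remain consistent throughout this regime. There is no conflict with their Corollary 2, because our networks have many long paths.

## 5 Rate-optimal estimation of total effects

### 5.1 Debiased edge estimates

Given a subsample of $n$ subjects, with $n\times p$ data matrices $X'$ and $X''$, put
$$
\delta_n=\sqrt{\frac{\log(Np)}n},\qquad
\hat\Sigma=\frac{X'^\top X''+X''^\top X'}{2n}.
$$
If $\delta_n\le c$, Bernstein's inequality gives (2) with $\delta=C\delta_n$ with high probability. Compute $\hat B,\hat A,\hat D$ from (3) and (4), with $\lambda_k=C_0\delta$.

We debias the edges by the method of Javanmard and Montanari (2014). For $j<k$, let $z_{jk}\in\mathbb R^n$ be the shortest vector satisfying
$$
\|n^{-1}X'^{\top}_{<k}z-e_j\|_{\max}\le C_1(\delta_n+\eta),
\qquad \|z\|^2\le C_1n. \tag{5}
$$
Set $z_{jk}=0$ if there is none. Define the strictly upper triangular matrix $\tilde B$ by
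$$
\tilde B_{jk}=\hat B_{jk}+n^{-1}z_{jk}^\top X''\hat A_k.
$$

### 5.2 Correction for poorly estimated regulators

Every column of $\hat B-B$ is small, but a row can be large when one regulator has many weak edges. We first locate these rows. We then replace the information they carry by the covariance matrix of the corresponding genes. The causal order makes this possible, because it identifies the missing information with a Cholesky factor.

**Algorithm 1: Total effects with regulator correction**

**Input:** the data, $s$, $K$ and $\eta$.

*Step 1 (Splitting).* Form subsamples $0,1,2,3$ of size $n=\lfloor N/4\rfloor$. Put $r=p^{1/4}\delta_n$. Return zero if $n=0$ or $r>c$.

*Step 2 (Edges).* Compute $\hat B,\hat A,\hat D$ from subsample 0. Compute $\tilde B^{(1)}$ and $\tilde B^{(2)}$ entirely within subsamples 1 and 2.

*Step 3 (Screening).* Set
$$
Q_j=\big\langle\tilde B^{(1)}_{j\cdot}-\hat B_{j\cdot},\ \tilde B^{(2)}_{j\cdot}-\hat B_{j\cdot}\big\rangle,
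\qquad H=\{j:Q_j>2C_2r^2\}\cup\{p\}.
$$
Let $h=|H|$, and let $J$ have columns $e_j$, $j\in H$, in increasing order.

*Step 4 (Correction).* With $V=\hat A^{-1}J$ and $\hat\Sigma$ from subsample 3, set
$$
\hat\tau=V\,\{\operatorname{chol}(V^\top\hat DV)\}^{-1}\operatorname{chol}(\hat\Sigma_{HH})\,e_h. \tag{6}
$$

**Return** the projection of $\hat\tau$ onto the Euclidean ball of radius $K$, or zero if (6) is undefined.

### 5.3 Estimation error

**Theorem 3 (Upper bounds).** Fix $s$ and $K$, and let $\eta\le p^{-1/4}$. With suitable constants, Algorithm 1 satisfies
$$
\sup_{\mathcal N(s,K)}\mathbb E\|\hat\tau-\tau\|^2
\le C\Big(1\wedge\frac{\sqrt p\,\log^3(Np)}N\Big).
$$
Moreover, $\mathcal R_\mu(\mathcal N(s,K),\eta)\le C\big(1\wedge\sqrt{p\log(Np)/N}\big)$.

Both bounds of Theorem 2 are therefore sharp up to logarithms for these noise levels. Theorem 3 needs no irrepresentability condition, minimum edge strength or restriction on paths. The condition on $\eta$ corresponds to order $\sqrt p$ cells per subject.

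## 6 A phase transition for contractive networks

Theorem 1 uses amplification and cancellation. Polynomial lower bounds also occur in networks that only attenuate signals.

**Theorem 4 (Contractive networks).** Fix $s\ge2$ and $0<\rho<1$. Define
$$
\kappa=\frac{\log(\rho^{-2})}{\log s},\qquad
\psi=\frac{(p\wedge N^2)^{(1/2-\kappa)_+}}{N}.
$$
For all $p$ exceeding a constant that depends on $s$,
$$
c\,\psi\le\mathcal R_\tau(\mathcal C(s,\rho),0)\le C\,\psi\log^4(Np).
$$
The lower bound already holds over networks that are irrepresentable in the following sense: for every node $k$, the population regression of any earlier non-parent on the parents of $k$ has coefficients of $\ell_1$ norm at most $4/5$.

Up to logarithmic factors, the risk is as follows.

| | $p\le N^2$ | $p\ge N^2$ |
|---|---|---|
| $s\rho^4\le1$ | $1/N$ | $1/N$ |
| $s\rho^4>1$ | $p^{1/2-\kappa}/N$ | $N^{-2\kappa}$ |

For example, $s=4$ and $\rho=0.9$ give a rate of about $N^{-0.30}$ when $p\ge N^2$. The irrepresentability margin in Corollary 2 of Park and Li is at least $1/5$ in these examples, so that condition does not restore the edge rate.

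Theorem 4 also shows that Theorem 2 needs some lower bound on $K$. By (1), networks in $\mathcal N(s,K)$ satisfy $\|B\|^2\le s(K^2-1)$. For $K$ close to one, they fall in the first row of the table.

## 7 Discussion

Sparse equations and good conditioning allow edges and individual total effects to be estimated from logarithmically many subjects. They do not give the same guarantee for the vector of total effects or for a mediation profile. For the former, short paths or the contraction condition $s\rho^4\le1$ supply the missing structure.

The results have limitations. The constant $K_0$ from our proof is large, and we have not found its smallest possible value. We have not determined the exact logarithmic factors. The lower bounds extend to hidden confounding, but the upper bounds are proved only for Gaussian data without it, and Algorithm 1 requires small measurement error. Finally, these are worst-case results. They do not say how diffuse the effects in a particular tissue are.

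## Supplementary Materials

### S1 Proof of Theorem 1

We specify the network through the system $t=Bt+b$, whose solution is $t=Tb$. Node $j$ is a parent of $k$ exactly when $t_k$ occurs on the right of the equation for $t_j$. If the system can be solved by substitution, the reverse of the order of substitution is a causal order.

**Step 1: Spreading maps.** Marcus, Spielman and Srivastava (2018) prove the following. For every $m\ge1$ and $k\ge3$, there is a $k$-regular bipartite multigraph with $m$ vertices on each side whose adjacency eigenvalues, apart from one pair $\pm k$, are at most $2\sqrt{k-1}$ in absolute value.

Take $k=64$ and divide the biadjacency matrix by 64. This gives a doubly stochastic $m\times m$ matrix $G_m$ with at most 64 nonzero entries per column and norm at most $1/4$ on $\mathbf 1^\perp$.

For $0\le\ell\le L$, let $d_\ell=4^{L-\ell}$ and $f_\ell=d_\ell^{-1/2}\mathbf 1\in\mathbb R^{d_\ell}$. For $\ell<L$, form $P_\ell$ by stacking four copies of $G_{d_{\ell+1}}/2$. Then:

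- $P_\ell f_{\ell+1}=f_\ell$ and $\|P_\ell\|=1$;
- $P_\ell$ maps $f_{\ell+1}^\perp$ into $f_\ell^\perp$ with norm at most $1/4$;
- each column of $P_\ell$ has at most 256 nonzero entries.

**Step 2: The equations.** For each binary word $\sigma$ of length $\ell\le L$, introduce unknowns $u_\sigma\in\mathbb R$ and $w_\sigma\in\mathbb R^{d_\ell}$. Denote the corresponding parts of $b$ by $\xi_\sigma$ and $\zeta_\sigma$. Set $u_\varnothing=\xi_\varnothing$. For $\ell<L$, impose
$$
\begin{aligned}
u_{\sigma0}&=\tfrac12u_\sigma+\xi_{\sigma0},\\
u_{\sigma1}&=2u_\sigma-4f_{\ell+1}^\top w_{\sigma0}+\xi_{\sigma1},\\
w_\sigma&=P_\ell\big(2w_{\sigma0}+\tfrac12w_{\sigma1}\big)+\zeta_\sigma.
\end{aligned} \tag{S1}
$$
For $\ell=L$, impose $w_\sigma=u_\sigma+\zeta_\sigma$.

Solve recursively in this order: $u_\sigma$, the subtree at $\sigma0$, the subtree at $\sigma1$, and then $w_\sigma$. The network is therefore acyclic. Its last node is $u_\varnothing$, which we take as the outcome. The $d$ coordinates of $w_\varnothing$ occur on no right-hand side, so they are roots.

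Every scalar unknown occurs on at most 257 right-hand sides, so the in-degree is at most 257. The number of nodes is $\sum_{\ell=0}^L2^\ell(1+4^{L-\ell})\le3d$.

The equations contain six kinds of terms in the unknowns. Each kind defines a matrix with at most one nonzero block in every block row and block column. Hence
$$
\|B\|\le\tfrac12+2+4+2+\tfrac12+1=10.
$$

**Step 3: The inverse.** Write $w_\sigma=\bar w_\sigma f_\ell+w_\sigma^\perp$ with $w_\sigma^\perp\perp f_\ell$, and decompose $\zeta_\sigma$ likewise. Put $g_\sigma=\bar w_\sigma-u_\sigma$. For $\ell<L$, the first equation of (S1) gives
$$
\bar w_{\sigma0}=\tfrac12u_\sigma+g_{\sigma0}+\xi_{\sigma0}.
$$
The second then becomes
$$
u_{\sigma1}=-4(g_{\sigma0}+\xi_{\sigma0})+\xi_{\sigma1}. \tag{S2}
$$
The third gives $\bar w_\sigma=2\bar w_{\sigma0}+\tfrac12(u_{\sigma1}+g_{\sigma1})+\bar\zeta_\sigma$. On substitution, the terms in $g_{\sigma0}+\xi_{\sigma0}$ cancel, leaving
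$$
g_\sigma=\tfrac12g_{\sigma1}+\tfrac12\xi_{\sigma1}+\bar\zeta_\sigma. \tag{S3}
$$
For $\ell=L$ we have $g_\sigma=\bar\zeta_\sigma$ and $w^\perp_\sigma=0$.

Suppose $\|b\|\le1$, and take Euclidean norms over all words. Equation (S3) gives $\|g\|\le\tfrac12\|g\|+\tfrac32$, so $\|g\|\le3$. Equations (S1) and (S2) give $\|u\|\le\tfrac12\|u\|+4(3+1)+1$. Thus $\|u\|\le34$ and $\|\bar w\|\le37$. Finally,
$$
\|w^\perp\|\le\tfrac14\big(2+\tfrac12\big)\|w^\perp\|+1,
$$
so $\|w^\perp\|\le8/3$. Together these bounds give $\|T\|\le51$.

The total effects solve the system with $\xi_\varnothing=1$ and all other inputs zero. In that case $g=0$ by (S3), and $w^\perp=0$. Hence $w_\varnothing=f_0$, as required.

**Step 4: Reduction to two parents.** Suppose $k$ has parents $j_1,\dots,j_m$. Put $k^{(1)}=k$, and insert immediately before $k$ a chain $k^{(m)}\to\dots\to k^{(1)}$ with unit weights. Replace each edge $j_i\to k$ by $j_i\to k^{(i)}$, with the same weight. Doing this at every node gives in-degree at most two and at most $771d$ nodes. Roots remain roots.

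The chain edges form a matrix of norm at most one. The other edges form a matrix $B^\circ$ with at most one nonzero entry per column and row norms at most 10. By (1), $\|B^\circ\|\le10$. The new matrix $A$ therefore has norm at most 12.

In the new system, $t_{k^{(i)}}=t_k+\nu_{k^{(i)}}$, where $\nu_{k^{(i)}}=\sum_{l=2}^ib_{k^{(l)}}$. Thus $\|\nu\|\le257\|b\|$. The old coordinates satisfy
$$
t_{\rm old}=Bt_{\rm old}+(b+B^\circ\nu)_{\rm old}.
$$
It follows that $\|t_{\rm old}\|\le51\cdot2571\,\|b\|$, and
$$
\|t\|\le\sqrt{257}\,\|t_{\rm old}\|+257\|b\|\le K_1\|b\|
$$
for an absolute constant $K_1\ge13$. If $b$ is the indicator of the outcome, then $\nu=0$, so the old total effects are unchanged. ∎

We will attach new roots to this network through a weight block $F$ with $\|F\|\le1$. The enlarged matrices are
$$
\begin{pmatrix}I&-F\\0&A\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}I&FT\\0&T\end{pmatrix}, \tag{S4}
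$$
and both have norm at most $2K_1<K_0$. Given $p\ge p_0$, we take the largest $d=4^L$ with $773d\le p$ and fill unused positions with isolated nodes. Then $d\asymp p$.

### S2 Proof of Proposition 1

We first record the standard lasso bound.

**Lemma S1.** On $\mathcal N(s,K)$, suppose (2) holds with $\delta\le c$, and let $\lambda_k\ge C_0\delta$. Then
$$
\|\hat\Sigma_{<k,k}-S_kB_k\|_{\max}\le\lambda_k/2,
\qquad
\|\check B_k-B_k\|_1\vee\|\hat B_k-B_k\|_1\le C\lambda_k.
$$

*Proof.* We identify $B_k$ with its first $k-1$ entries. We have $\|S_k-\Sigma_{<k,<k}\|_{\max}\le2\delta$, $\Sigma_{<k,k}=\Sigma_{<k,<k}B_k$ and $\|B_k\|_1\le\sqrt sK$. These give the first claim.

Put $v=\check B_k-B_k$. Comparing objective values in (3) gives
$$
v^\top S_kv\le3\lambda_k\|v_{pa(k)}\|_1-\lambda_k\|v_{pa(k)^c}\|_1.
$$
Since $S_k\succeq0$, we obtain $\|v\|_1\le4\sqrt s\|v\|$. Therefore
$$
\Big(\frac1{32sK^2}-2\delta\Big)\|v\|_1^2\le v^\top S_kv\le3\lambda_k\|v\|_1.
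$$
Keeping the $s$ largest entries at most doubles the $\ell_1$ error, because $B_k$ is $s$-sparse. ∎

*Part (i).* Lemma S1 gives
$$
\|\hat A^\top\hat\Sigma-DT\|_{\max}
\le\delta\max_k\|\hat A_k\|_1+\|\Sigma\|_{\max}\max_k\|\hat A_k-A_k\|_1
\le C\delta.
$$
Both claims follow because $\operatorname{diag}(DT)=D\succeq I/2$.

*Part (ii).* Attach a new root, node 1, with unit variance. Join it to each of the $d$ roots of Theorem 1 with weight $\gamma=\delta\wedge(a/\sqrt d)$, where $a\le1$ is a small absolute constant. Then $\tau_1=\gamma\sqrt d$. By (S4), $|\Sigma_{1l}|=|T_{1l}|\le K_1a$ for $l>1$.

Suppose $\check B_{1k}\ne0$, with sign $\omega$. The optimality condition for (3) and Lemma S1 give
$$
\begin{aligned}
\lambda_k&=\omega(\hat\Sigma_{<k,k}-S_k\check B_k)_1\\
&\le\frac{\lambda_k}2+(S_k)_{11}\big(\omega B_{1k}-|\check B_{1k}|\big)+\sum_{l>1}|(S_k)_{1l}|\,|B_{lk}-\check B_{lk}|\\
&\le\frac{\lambda_k}2+2\delta+(K_1a+2\delta)C\lambda_k.
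\end{aligned}
$$
This is impossible if $C_0\ge16$ and $a,\delta$ are small. The first row of $\check B$ is therefore zero, and so is the estimated effect. ∎

### S3 Proofs of Theorem 2 and Corollary 1

**Lemma S2 (Regulators with unknown targets).** There are absolute constants $d_0$ and $c>0$ with the following property. Suppose a network with $D=I$ has $d\ge d_0$ roots, each with total effect $\theta/\sqrt d$, where $\theta>0$. Let $0<a\le1/8$. Add $h=\lceil\sqrt d\rceil$ new roots of unit variance, and give each of the $d$ old roots one new root as its parent. Over a finite family of such networks with $\|F\|\le2a$,
$$
\inf_{\hat\tau}\max\mathbb E\|\hat\tau-\tau\|^2\ge c\,a^2\theta^2\Big(1\wedge\frac{\sqrt d}N\Big).
$$

*Proof.* We use Assouad's method (Tsybakov, 2009), mixing over the choice of parents. Put $q=d/h\ge\sqrt d/2$ and $\gamma=a/\sqrt{N\vee q}$. Draw independent uniform signs $\omega_1,\dots,\omega_h$. Independently, each old root chooses a uniform parent $j\le h$ and receives the weight $\gamma\omega_j$. If $j$ has $q_j$ children, then
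$$
\tau_j=\omega_j\gamma q_j\theta/\sqrt d.
$$

Let $\mathcal G$ be the event that every $q_j$ lies in $[q/2,2q]$. Chernoff's bounds give $\mathbb P(\mathcal G^c)\le2he^{-q/8}\le1/8$ for $d\ge d_0$. On $\mathcal G$, (1) gives $\|F\|\le\gamma\sqrt{2q}\le2a$. Our family consists of the networks for which $\mathcal G$ holds.

Let $\mathbb P_\omega$ be the law of the data given $\omega$, averaged over all parent choices without conditioning on $\mathcal G$. Write $\phi_\alpha$ for the $\mathsf N(\alpha,I_N)$ density. Given the data $X_1,\dots,X_h\in\mathbb R^N$ of the new roots, the data of the old roots are independent with common density
$$
f_\omega=\frac1h\sum_{l=1}^h\phi_{\gamma\omega_lX_l}.
$$
Neither the law of the new roots nor the conditional law of the remaining nodes depends on the signs or the parent choices.

Let $\omega'$ differ from $\omega$ only at $j$. Put $\alpha=\gamma X_j$ and $\beta_l=\gamma\omega_l'X_l$. Convexity of $x\mapsto1/x$ gives $1/f_{\omega'}\le h^{-1}\sum_l1/\phi_{\beta_l}$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, we obtain
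$$
\begin{aligned}
\operatorname{KL}(\mathbb P_\omega,\mathbb P_{\omega'})
&\le\frac d{h^3}\sum_{l=1}^h\mathbb E\int\frac{(\phi_\alpha-\phi_{-\alpha})^2}{\phi_{\beta_l}}\\
&=\frac d{h^3}\sum_{l=1}^h\mathbb E\Big[e^{\|\alpha-\beta_l\|^2}+e^{\|\alpha+\beta_l\|^2}-2e^{\|\beta_l\|^2-\|\alpha\|^2}\Big].
\end{aligned}
$$

Each vector $\alpha\pm\beta_l$ has independent centered Gaussian coordinates of variance at most $4\gamma^2$. The first two exponentials thus each have mean at most $(1-8\gamma^2)^{-N/2}\le e^{8a^2}$. The third has mean at least one, by Jensen's inequality. Since $d\le h^2$,
$$
\operatorname{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le2(e^{8a^2}-1)\le\tfrac12.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Every guess of $\omega_j$ is therefore wrong with probability at least $1/4$. With probability at least $1/8$, it is wrong and $\mathcal G$ holds. Apply this to the sign of $\hat\tau_j$ and sum over $j$:
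$$
\mathbb E\big[\|\hat\tau-\tau\|^2\,\mathbf 1_{\mathcal G}\big]
\ge\frac h8\cdot\frac{\gamma^2q^2\theta^2}{4d}
=\frac{a^2\theta^2}{32}\Big(1\wedge\frac qN\Big).
$$
The left side is at most the maximum risk over the family. ∎

*Proof of Theorem 2.* It suffices to treat $\eta=0$. The first bound follows from Theorem 1, (S4) and Lemma S2 with $\theta=1$ and $a=1/8$.

To make the ancestor sets uninformative, add a node $o$, a chain $1\to\dots\to h\to o$, and an edge from $o$ to each of the $d$ old roots. Give all these edges weight $\iota>0$. The in-degree remains at most two, and all members of the family now have the same ancestor sets. As $\iota\to0$, their laws converge in total variation and their targets converge. The family is finite, and estimators can be projected onto the ball of radius $K_0$. Half of the lower bound therefore persists for small $\iota$.

For the second bound, attach a single root, node 1, of unit variance. Join it to each of the $d$ old roots $k$ with weight $\gamma\omega_k$, where $\gamma=\tfrac12(N\vee d)^{-1/2}$ and $\omega_k=\pm1$. All these networks have the same graph, and $\mu_k=\gamma\omega_k/\sqrt d$. Changing one sign gives Kullback–Leibler divergence $2N\gamma^2\le1/2$. Under the uniform prior, each sign is misjudged with probability at least $1/4$. The $\ell_1$ risk is thus at least $\gamma\sqrt d/4$. ∎

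*Proof of Corollary 1.* Fix $\lambda,\alpha\in\{\pm1\}^{p-1}$ with $|\lambda^\top\alpha|\le1$. Given directly observed data from either family above, generate $p$ cells per subject by
$$
m_i=x_{i,<p}+u_i\lambda,\qquad y_i=x_{ip},\qquad
x_{ic}=m_i+(\nu_i+\nu_{ic})\alpha+\delta_{ic}.
$$
Here $u_i,\nu_i,\nu_{ic}$ and the coordinates of $\delta_{ic}$ are independent standard Gaussian variables. This randomization does not depend on the network, so it cannot decrease either minimax risk.

The result follows the model of Park and Li with no measured covariates and unchanged edge coefficients. The subject-level confounder has loading $(I-B_{<p,<p})^\top\lambda$ on the genes and coefficient $-\lambda^\top B_{<p,p}$ in the outcome equation.

Their independence, tail, sparsity and bounded-loading conditions hold by construction. After the intercept and the two factors are projected out, the average gene covariance is $(1-3/N)\Sigma_{<p,<p}$, which gives their compatibility condition.

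With probability tending to one, the subject-level signal matrix has two singular values of order $\sqrt{Np}$, and every cell-level signal matrix has one of order $p$. These exceed by diverging factors the orders $\sqrt{Np/\log p}$ and $\sqrt p$ required in their Assumption 5. Its scaling conditions hold because $n_{\min}=p\ge N$.

Finally, projecting a uniformly consistent estimator onto the ball of radius $K_0$ would make its risk tend to zero. This contradicts the lower bound when $p\ge N^2$. ∎

### S4 The debiased edge estimates

**Lemma S3.** On $\mathcal N(s,K)$, suppose $\delta_n\le c$. Then $\tilde B=B+Z+Y$, where:

(a) with high probability, $\max_k\|\hat B_k-B_k\|_1\vee\|\hat D-D\|\le C\delta_n$ and $\|Y\|_{\max}\le C\delta_n(\delta_n+\eta)$;

(b) for every $j$ and every $v$ independent of the subsample, $|\langle Z_{j\cdot},v\rangle|\le C\delta_n\|v\|$ with probability at least $1-2(Np)^{-5}$.

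*Proof.* Write $X'=X+E'$ and $X''=X+E''$. Let $\varepsilon_k=XA_k\in\mathbb R^n$ be the structural noise of node $k$. The decomposition holds with
$$
Z_{jk}=n^{-1}z_{jk}^\top(\varepsilon_k+E''A_k),\qquad
Y_{jk}=\big(n^{-1}X''^{\top}_{<k}z_{jk}-e_j\big)^\top(B_k-\hat B_k)
$$
for $j<k$, and zero entries otherwise.

For (a), the bounds on $\hat B$ and $\hat D$ come from Lemma S1 and Proposition 1. By Bernstein's inequality and a union bound, with high probability $X_{<k}(\Sigma_{<k,<k})^{-1}e_j$ satisfies (5) for all $j<k$. Also with high probability, every column of $X''-X'$ has norm at most $C\eta\sqrt n$. Cauchy–Schwarz and (5) then give
$$
\|n^{-1}X''^{\top}_{<k}z_{jk}-e_j\|_{\max}\le C(\delta_n+\eta),
$$
which bounds $Y$.

For (b), condition on $v$. The bound $\|z_{jk}\|^2\le C_1n$ always holds. Let $M$ have columns $v_kz_{jk}$ for $k>j$ and zero columns otherwise. Then
$$
\langle Z_{j\cdot},v\rangle
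=\frac1n\sum_{k>j}v_kz_{jk}^\top\varepsilon_k+\frac1n\langle E'',MA^\top\rangle_F.
$$
Given $X$ and $E'$, the second term is centered Gaussian with variance at most $\eta^2K^2C_1\|v\|^2/n$.

Given $E'$ and $\varepsilon_1,\dots,\varepsilon_{k-1}$, the vector $z_{jk}$ is fixed. The $k$th summand of the first term is then centered Gaussian with variance at most $2C_1v_k^2/n$. Integrating out $E''$, and then $\varepsilon_p,\varepsilon_{p-1},\dots$ in turn, gives
$$
\mathbb E\exp\{t\langle Z_{j\cdot},v\rangle\}\le\exp\{Ct^2\|v\|^2/n\}\qquad(t\in\mathbb R).
$$
Chernoff's bound finishes the proof. ∎

### S5 Proof of Theorem 3

If the algorithm stops at its first step, its loss is at most $K^2$ and the claimed bound holds. Assume $r\le c$. Put $\Delta=B-\hat B$, with $\hat B$ from subsample 0.

**Step 1: Screening.** Apply Lemma S3 to the first three subsamples. With high probability, for all $j$ and $i=1,2$,
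$$
\|Z^{(i)}_{j\cdot}\|\le C\sqrt p\,\delta_n,\qquad
\|Y^{(i)}_{j\cdot}\|\le C\sqrt p\,\delta_n(\delta_n+\eta)\le Cr.
$$
The last inequality uses $\eta\le p^{-1/4}$. Now expand
$$
Q_j=\big\langle\Delta_{j\cdot}+Z^{(1)}_{j\cdot}+Y^{(1)}_{j\cdot},\ \Delta_{j\cdot}+Z^{(2)}_{j\cdot}+Y^{(2)}_{j\cdot}\big\rangle.
$$
In every term containing a row of $Z^{(i)}$, the other factor is independent of subsample $i$, so Lemma S3(b) applies. In particular,
$$
|\langle Z^{(1)}_{j\cdot},Z^{(2)}_{j\cdot}\rangle|\le C\sqrt p\,\delta_n^2=Cr^2.
$$
Use Cauchy–Schwarz on the remaining terms. With high probability, for every $j$,
$$
\big|Q_j-\|\Delta_{j\cdot}\|^2\big|\le Cr\|\Delta_{j\cdot}\|+Cr^2\le\tfrac12\|\Delta_{j\cdot}\|^2+C_2r^2.
$$
This fixes $C_2$. Rows outside $H$ then have $\|\Delta_{j\cdot}\|^2\le6C_2r^2$, and rows in $H\setminus\{p\}$ have $\|\Delta_{j\cdot}\|^2\ge\tfrac23C_2r^2$. Since $\|\Delta\|_F^2\le Cp\delta_n^2$, we get $h\le C\sqrt p$.

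**Step 2: A comparison network.** Let $A^*$ have the rows of $A$ on $H$ and the rows of $\hat A$ elsewhere. It is upper triangular with unit diagonal. The matrix $A^*-A$ has at most $2s$ nonzero entries per column and row norms at most $Cr$. By (1), $\|A^*-A\|\le Cr$. For small $c$, its inverse $T^*=(A^*)^{-1}$ therefore satisfies $\|T^*-T\|\le Cr$.

Put $M^*=J^\top T^{*\top}\hat DT^*J$. Since $\Sigma_{HH}=J^\top T^\top DTJ$, we have $\|M^*-\Sigma_{HH}\|\le Cr$.

Subsample 3 is independent of $H$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^h$ gives, with high probability,
$$
\|\hat\Sigma_{HH}-\Sigma_{HH}\|\le C\sqrt{\frac{h+\log(Np)}n}\le Cr.
$$
Thus $M^*$ and $\hat\Sigma_{HH}$ differ by at most $Cr$, and both have eigenvalues in $[1/(4K^2),4K^2]$.

**Step 3: The unknown rows cancel.** Outside $H$, the rows of $A^*V$ equal those of $\hat AV=J$, so they vanish. Hence
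$$
A^*V=JU,\qquad U=J^\top A^*\hat A^{-1}J.
$$
The matrix $U$ is a principal submatrix of a unit upper triangular matrix, so it is itself unit upper triangular.

It follows that $V=T^*JU$ and $V^\top\hat DV=U^\top M^*U$. Write $R^*=\operatorname{chol}(M^*)$ and $\hat R=\operatorname{chol}(\hat\Sigma_{HH})$. Uniqueness of the Cholesky factor gives $\operatorname{chol}(V^\top\hat DV)=R^*U$. So $U$ cancels from (6), and $\hat\tau=T^*J(R^*)^{-1}\hat Re_h$. Since $Je_h=e_p$,
$$
\hat\tau-\tau=(T^*-T)e_p+T^*J(R^*)^{-1}(\hat R-R^*)e_h. \tag{S5}
$$
This identity does not require $\hat A$ or $U$ to be well conditioned.

**Step 4: Cholesky perturbation.** The following logarithmic bound is classical (Edelman and Mascarenhas, 1995). Let $M(t)$ be the segment from $M^*$ to $\hat\Sigma_{HH}$, and let $R(t)=\operatorname{chol}M(t)$. Differentiation gives
$$
\dot RR^{-1}+(\dot RR^{-1})^\top=R^{-\top}\dot MR^{-1}.
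$$
Hence $\dot RR^{-1}$ is the strict upper triangle of the right side plus half its diagonal.

By repeated bisection of the indices, the strict upper triangle of an $h\times h$ matrix is a sum of $\lceil\log_2h\rceil$ matrices. Each consists of submatrices on disjoint sets of rows and columns, so its norm is at most that of the original. Integrating in $t$ gives $\|\hat R-R^*\|\le Cr\log(2h)$.

By (S5), $\|\hat\tau-\tau\|^2\le Cr^2\log^2(2p)$ with high probability. The final projection does not increase the error, and it bounds the loss by $4K^2$ on the remaining event. This proves the first claim.

**Step 5: The mediation profile.** If $\log(Np)/N>c$, use the zero estimator, whose loss is $\|\mu\|_1\le K^2$. Otherwise compute $\hat T$ from all subjects. Project its first row and its last column separately onto the ball of radius $K$. By Proposition 1(i), each has Euclidean error at most $C\sqrt{p\log(Np)/N}$ with high probability. Estimate $\mu$ by their coordinatewise product and apply Cauchy–Schwarz. The loss is always at most $2K^2$. ∎

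### S6 Proof of Theorem 4

Put $\varphi(d)=d^{-\kappa}(1\wedge\sqrt d/N)$. Then $\psi=\max_{1\le d\le p}\varphi(d)$, and changing $d$ by a bounded factor changes $\varphi(d)$ by a bounded factor.

**Lower bound.** For large $p$, choose $d=s^L\in[d_0,p/4]$ within a bounded factor of a maximizer of $\varphi$. Take a complete $s$-ary tree of depth $L$, directed toward the outcome, with all weights $\rho/\sqrt s$ and $D=I$. It has at most $2d$ nodes. The nonzero columns of its coefficient matrix have disjoint supports and norm $\rho$.

Each of its $d$ roots has total effect $\theta/\sqrt d$, where $\theta^2=\rho^{2L}=d^{-\kappa}$. Apply Lemma S2 with a constant $a\le\rho/8$, and pad with isolated nodes. The new edges share no row or column with the tree edges, so $\|B\|=\rho$. The risk is at least $c\varphi(d)\ge c\psi$.

To check irrepresentability, first set the new weights to zero. The parents of a non-root node $k$ are then independent. An earlier non-parent $l$ is correlated with a parent $j$ only if $l$ is an ancestor of $j$, and this happens for at most one $j$. Variances increase along the tree, so the regression coefficient is at most $\rho/\sqrt s<0.71$.

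Restoring the new weights changes $\Sigma$ by at most $Ca$ in norm. It therefore changes these coefficient vectors by at most $Ca$ in $\ell_1$ norm. For an old root, the regression of any earlier non-parent on its single parent has coefficient at most $Ca$ in absolute value. All the $\ell_1$ norms are at most $4/5$ if $a=a(s,\rho)$ is small enough.

**Upper bound.** Let $L=\lceil\log N/\log(\rho^{-2})\rceil$. Form subsamples $0,\dots,L-1$ of size $n=\lfloor N/L\rfloor$. If $n=0$ or $\delta_n>c$, the claimed bound exceeds a positive constant and the zero estimator suffices.

Write $\tau=\sum_{k\ge0}v_k$ with $v_k=B^ke_p$. The vector $v_k$ has at most $m_k=s^k\wedge p$ nonzero entries, so it belongs to the convex set
$$
\mathcal K_k=\{v:\|v\|\le\rho^k,\ \|v\|_1\le\rho^k\sqrt{m_k}\}.
$$

Set $\hat v_0=e_p$. Given $\hat v_k\in\mathcal K_k$, compute $\hat B$ and $\tilde B$ from subsample $k$, which is independent of $\hat v_k$. By Lemma S3 with $\eta=0$, with high probability,
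$$
\|(\hat B-B)\hat v_k\|_1\le C\rho^k\delta_n\sqrt{m_k},\qquad
\|(\tilde B-B)\hat v_k\|_{\max}\le b_k:=C\rho^k\big(\delta_n+\delta_n^2\sqrt{m_k}\big).
$$

Clip each coordinate of $\hat B\hat v_k$ to within $b_k$ of the corresponding coordinate of $\tilde B\hat v_k$. As an estimate of $B\hat v_k$, the result keeps the $\ell_1$ bound and has maximum error at most $2b_k$. Its squared Euclidean error is at most the product of the two, namely
$$
C\rho^{2k}(\chi_k+\chi_k^2),\qquad \chi_k=\delta_n^2\sqrt{m_k}.
$$
Let $\hat v_{k+1}$ be its Euclidean projection onto $\mathcal K_{k+1}$. Then
$$
\|\hat v_{k+1}-v_{k+1}\|\le\rho\|\hat v_k-v_k\|+C\rho^k(1\wedge\chi_k)^{1/2}.
$$
For $\chi_k\le1$ this holds because projection does not increase the distance to $v_{k+1}$. For $\chi_k>1$ it follows from the diameter of $\mathcal K_{k+1}$.

Since $\rho^{2k}\le m_k^{-\kappa}$ and $N\delta_n^2\ge1$, we have $\rho^{2k}(1\wedge\chi_k)\le N\delta_n^2\psi$. Hence $\|\hat v_k-v_k\|^2\le CN\delta_n^2\psi$ for every $k\le L$. The estimator $\hat\tau=\sum_{k=0}^L\hat v_k$ thus satisfies
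$$
\|\hat\tau-\tau\|^2\le CL^2N\delta_n^2\psi+C\rho^{2L}\le C\psi\log^4(Np),
$$
except with probability at most $CL(Np)^{-2}$. Its norm never exceeds $1/(1-\rho)$, so the bound also holds in expectation. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Black, H. S. (1928). Translating system. U.S. Patent 1,686,792.

Chakrabortty, A., Nandy, P. and Li, H. (2018). Inference for individual mediation effects and interventional effects in sparse high-dimensional causal graphical models. arXiv:1809.10652.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* 45.

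Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Edelman, A. and Mascarenhas, W. F. (1995). On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications* 2.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research* 23.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Larson, D. R. (1985). Nest algebras and similarity transformations. *Annals of Mathematics* 121.

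Maathuis, M. H., Kalisch, M. and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Annals of Statistics* 37.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* 47.

Park, K. and Li, H. (2026). Causal path analysis from perturbational and population-scale single-cell data with multiscale confounding and measurement error. arXiv:2609.16510.

Pippenger, N. (1985). On networks of noisy gates. *Proceedings of the 26th Symposium on Foundations of Computer Science*.

Shojaie, A. and Michailidis, G. (2010). Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika* 97.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
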